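# LEARNING NONPARAMETRIC DIRECTED ACYCLIC GRAPHS IN NEAR-QUADRATIC TIME: A DICHOTOMY FOR KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When each of the $p$ nodes of a directed acyclic graph (DAG) has up to $q$ interacting parents, finding them is generally expected to take $p^{\Omega(q)}$ time. This paper determines for which kernels that barrier exists, among product and radial kernels with a monotone spectral density $s$ of at least polynomial decay. We study additive noise models in which each mechanism is, up to an intercept, a function of its parents with bounded reproducing kernel Hilbert space (RKHS) norm and with variance bounded below. Each noise term is Gaussian, or has a density bounded above and below on an interval. If $\int_1^\infty r^{-2}\log\{1/s(r)\}\,dr$ diverges, as for the Gaussian kernel, the DAG is recovered exactly from $O(\log p)$ observations in $O(p^2\log^2p)$ time for every fixed $q$. This needs no ordering of the noise variances, no faithfulness, and no bound on depth or out-degree. If the integral converges, as for the Matérn kernels, the statistical query complexity is $p^{\Omega(q)}$, and the problem is at least as hard as learning juntas. The constants in the positive result are large. For the Gaussian kernel and bounded noise, the constant in the sample size is at most exponential in a power of the model parameters.

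*Key words and phrases:* Causality, exact DAG recovery, quasi-analyticity, RKHS, statistical queries, sure screening.

## 1. Introduction

Additive noise models are a standard tool for learning nonlinear causal relations from observational data (Peters et al., 2014). When the parents of a node interact, the main obstacle in a large graph is computational. The node may be independent of every proper subset of its $q$ parents, and then nothing guides the search among the roughly $p^q$ candidate sets. The Boolean version of this difficulty is the junta problem (Mossel, O'Donnell and Servedio, 2004), for which the fastest known algorithm takes about $p^{0.6q}$ time (Valiant, 2015).

Existing guarantees deal with this obstacle in roughly three ways. The first restricts the interactions, as in additive models (Bühlmann, Peters and Ernest, 2014) and generalized linear models (Deng, Lee and Aragam, 2026). Likewise, pairwise undirected models can be learned in near-quadratic time (Bresler, 2015), but the exponent grows with the order of interaction (Klivans and Meka, 2017). The second searches all conditioning sets of size $q$ (Kang et al., 2026). The third requires relevant variables to leave a low-order trace. This is assumed outright in marginal screening (Li, Zhong and Zhu, 2012), expressed through hierarchical structure (Abbe, Boix-Adserà and Misiakiewicz, 2022; Zhu et al., 2025), or obtained by perturbing the model at random (Kalai, Samorodnitsky and Teng, 2009).

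Gao, Ding and Aragam (2020) recover the topological layers of an equal-variance model in polynomial time, with a sample size exponential in $p$ for Lipschitz mechanisms. Deng, He and Lv (2025) place the mechanisms in an RKHS. They regress each node on all upper layers and select its parents from the fitted gradients. Their theory assumes a gap between conditional variances, a minimal strength for each edge, and a source condition for every regression on the upper layers. The last condition hides a dependence on dimension. For instance, with inputs uniform on a sphere, rotation-invariant kernel regression needs a sample of order $p^q$ to fit interactions of order $q$ (Ghorbani et al., 2021). It is therefore natural to ask whether an RKHS model can be learned efficiently at all.

In this paper, we show that the answer depends on the kernel only through the integral

$$I(K)=\int_1^\infty \frac{\log\{1/s(r)\}}{r^2}\,dr, \tag{1.1}$$

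where $s$ is its spectral density. Under Assumptions 1 to 3 below, $I(K)=\infty$ gives exact recovery in near-quadratic time, with $q$ entering only the constants. If $I(K)<\infty$, the statistical query complexity is $p^{\Omega(q)}$, even for two layers with uniform noise.

The main contribution is a proof that, when $I(K)=\infty$, the low-order trace assumed in earlier work always exists. Its size is bounded below uniformly over all graphs. A function in the RKHS vanishes at infinity, so sending one parent to infinity switches the mechanism off and changes the variance of the child. Bounded data never reach that region, but quasi-analyticity forces the change to be visible where the data lie. The same continuation simulates interventions on the parents already found, which removes cancellation between paths. Second moments and behavior at infinity were used earlier to find the relevant variables of polynomials with independent inputs (Andoni et al., 2014; Chen and Meka, 2020). To our knowledge, the characterization by (1.1) and the near-quadratic algorithm are new.

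Section 2 introduces the model and two structural theorems. Section 3 gives the algorithm, Section 4 its guarantees, and Section 5 the lower bounds. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2. Nonparametric DAGs with Kernel Mechanisms

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, and let

$$x_j=f_j(\mathbf x_{\mathrm{pa}_j})+\varepsilon_j,\qquad j\in\mathcal V, \tag{2.1}$$

with independent noise terms. The layer $\mathcal A_t$ consists of the nodes whose longest path from a root has $t$ edges, and $\mathcal S_t=\bigcup_{d<t}\mathcal A_d$. The number of layers is unrestricted.

**Assumption 1.** *Let $k(t)=\int e^{i\omega t}s(\omega)\,d\omega$, where $s$ is an even probability density, nonincreasing on $(0,\infty)$, with $s(r)=O(r^{-b})$ as $r\to\infty$ for some $b>1$. The kernel on $\mathbb R^d$ is either $\prod_i k(x_i-x_i')$ for every $d$, or $k(|\mathbf x-\mathbf x'|)$ for every $d$, and is positive definite.*

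The Gaussian and rational quadratic kernels satisfy Assumption 1 with $I(K)=\infty$. The Matérn kernels, including the Laplace kernel, satisfy it with $I(K)<\infty$.

The kernel on $\mathbb R^d$ has a spectral density $s_d$ with marginals $s$, and

$$s_d(\omega)\ge s(|\omega|_\infty)^d. \tag{2.2}$$

For product kernels this follows from monotonicity. Radial kernels are Gaussian scale mixtures (Schoenberg, 1938), so Jensen's inequality gives $s_d(\omega)\ge s(|\omega|/\sqrt d)^d$.

The RKHS $\mathcal H_d$ consists of the real functions

$$g(\mathbf x)=\int e^{i\omega\cdot\mathbf x}a(\omega)s_d(\omega)\,d\omega,\qquad \|g\|_K^2=\int|a|^2s_d<\infty. \tag{2.3}$$

Each such function is bounded by its norm and vanishes at infinity, and each ball of $\mathcal H_d$ is uniformly equicontinuous. Put $\mathcal F_d=\{c+g:|c|\le R,\ \|g\|_K\le R\}$, and let $\mathcal F_0$ be the constants in $[-R,R]$.

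**Assumption 2.** *Every node has at most $q$ parents and $f_j\in\mathcal F_{|\mathrm{pa}_j|}$. If $j$ is not a root, then $\mathrm{Var}\{f_j(\mathbf x_{\mathrm{pa}_j})\}\ge\beta>0$.*

**Assumption 3.** *The law of each $\varepsilon_j$ belongs to the family $\mathcal N$ of centered laws that either have a density between $1/L$ and $L$ on an interval and zero elsewhere, or are Gaussian with standard deviation in $[1/L,L]$.*

Assumption 2 concerns only the mechanisms, and it places no condition on individual edges. The first part of Assumption 3 quantifies the compact support and positive density used by Deng, He and Lv (2025). The shapes and variances of the noise terms are unknown and may differ between nodes. Below, a *constant* depends only on the kernel and $(q,R,L,\beta)$, unless stated otherwise.

### 2.1. Detecting parents one at a time

Write $\varphi_V$ for the characteristic function of $V$, and $\|\cdot\|_*$ for the $L^2$ norm under a product of standard Cauchy laws. Define

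$$D(Z,\varepsilon)=\|\varphi_{(Z,\varepsilon)}-\varphi_Z\otimes\varphi_\varepsilon\|_*.$$

Its square is the Hilbert–Schmidt independence criterion (Gretton et al., 2005) for the kernel $\exp(-|\cdot|_1)$. For $P\subset\mathcal V$, let $Z_{j,P}=(x_j,\mathbf x_P,\varepsilon_P)$.

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold and $I(K)=\infty$. There is a constant $\gamma_1>0$ with the following property. If $k_1,\dots,k_d$ are the parents of a node $j$, listed in a causal order, then*

$$D\big(Z_{j,\{k_{i+1},\dots,k_d\}},\ \varepsilon_{k_i}\big)\ge\gamma_1,\qquad i=1,\dots,d. \tag{2.4}$$

*Moreover, every random vector $Z$ satisfies*

$$\sum_{k\in\mathcal V}D(Z,\varepsilon_k)^2\le1. \tag{2.5}$$

By (2.4), the parents can be found from last to first, with one scan over the noise terms at each step. By (2.5), each scan returns a bounded number of candidates. If the parents are all roots, any of them can be listed last. Theorem 1 then says that marginal screening retains every relevant variable, whatever the interactions among them.

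### 2.2. Certifying a parent set

To recognize the correct candidate, we measure the distance of a residual $e$ from the noise family by

$$M(e)=\inf_{\nu\in\mathcal N}\|\varphi_e-\varphi_\nu\|_*.$$

The true residual has $M(\varepsilon_j)=0$.

**Theorem 2.** *Under the conditions of Theorem 1, there is a constant $\gamma_2>0$ with the following property. Let $j$ be a node that is not a root, and let $P\ne\mathrm{pa}_j$ be a set of at most $q$ of its non-descendants. Then $M\{x_j-h(\mathbf x_P)\}\ge\gamma_2$ for every $h\in\mathcal F_{|P|}$.*

A wrong fit adds a bounded term without atoms to the noise. Such a term rounds off the edge of a bounded density, and it destroys normality. Theorem 2 thus takes the place of a variance condition. Endpoints of conditional supports were used to rule out candidate parent sets by Bodik and Chavez-Demoulin (2025).

## 3. DAG Learning Algorithm

### 3.1. Proposed algorithm

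Given $n$ independent observations $\mathbf x_1,\dots,\mathbf x_n$, let $\widehat f_{j,P}$ minimize

$$\frac1n\sum_{i=1}^n\{x_{ij}-h(\mathbf x_{iP})\}^2\quad\text{over } h\in\mathcal F_{|P|}. \tag{3.1}$$

This is the constrained form of kernel ridge regression on at most $q$ variables. By the representer theorem, it is a convex program with $n+1$ unknowns. Let $\widehat D$ and $\widehat M$ be the statistics computed from empirical characteristic functions, with fitted residuals $\widehat\varepsilon_k$ in place of $\varepsilon_k$.

**Algorithm 1.**

1. Take a threshold $\gamma$. Set $\widehat{\mathcal S}=\emptyset$ and $t=0$, and give each node $j$ the list $\mathcal L_j=\{\emptyset\}$.
2. For each $j\notin\widehat{\mathcal S}$:

   a. While some pair $(P,k)$ with $P\in\mathcal L_j$, $|P|<q$ and $k\in\widehat{\mathcal S}\setminus P$ is untested, test it. Add $P\cup\{k\}$ to $\mathcal L_j$ if $\widehat D\{(x_j,\mathbf x_P,\widehat\varepsilon_P),\widehat\varepsilon_k\}>\gamma/2$.

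   b. Solve (3.1) for each $P\in\mathcal L_j$ not yet fitted. If some fit has $\widehat M\{x_j-\widehat f_{j,P}(\mathbf x_P)\}\le\gamma/2$, accept $j$, set $\widehat{\mathrm{pa}}_j=P$, and store the residual as $\widehat\varepsilon_j$.
3. Let $\widehat{\mathcal A}_t$ be the nodes just accepted, and stop if there are none. Otherwise add them to $\widehat{\mathcal S}$, increase $t$, and return to Step 2.

The lists are kept between rounds. No test or regression is repeated, so the number of layers does not enter the running time.

### 3.2. Tuning

The algorithm uses the bounds $q$, $R$, $L$ and one threshold. Any $\gamma\le\gamma_0:=\min(\gamma_1,\gamma_2,1)$ is valid, and a smaller value only increases the constants. The program (3.1) needs to be solved only to a fixed accuracy. Similarly, the infimum in $\widehat M$ can be taken over a fixed finite net of $\mathcal N$.

## 4. Statistical and Computational Guarantees

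We count arithmetic operations and kernel evaluations at unit cost. We also consider the statistical query model (Kearns, 1998). There, an algorithm submits functions $\psi$ with $|\psi|\le1$ and receives $E\psi(\mathbf x)$ up to an arbitrary error of at most $\tau$, called the tolerance.

**Theorem 3.** *Suppose that Assumptions 1 to 3 hold and $I(K)=\infty$, and fix $0<\gamma\le\gamma_0$. There is a constant $C$, depending also on $\gamma$, such that if $n\ge C\log(2p/\delta)$, then the following hold with probability at least $1-\delta$.*

*(a) Algorithm 1 returns every parent set and every layer exactly.*

*(b) It evaluates $\widehat D$ at most $(1+16/\gamma^2)^qp^2$ times and solves at most $(1+16/\gamma^2)^qp$ regressions. Its running time is $O\{p^2n^2+p\,\mathrm{poly}(n)\}$.*

*The DAG can also be recovered from $O(p^2)$ statistical queries of constant tolerance.*

For fixed $\delta$, Theorem 3 gives $O(\log p)$ observations and $O(p^2\log^2p)$ time. Up to a logarithm, this is the cost of computing all pairwise correlations directly. The order $\log p$ cannot be improved. Indeed, with Gaussian noise and a single edge into an unknown node, each observation has Kullback–Leibler divergence at most $2R^2L^2$ from the empty graph, and Fano's inequality applies.

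The constants of Theorems 1 and 2 come from compactness. For the Gaussian kernel and bounded noise, they can be bounded explicitly.

**Theorem 4.** *Let $k(t)=e^{-t^2/2}$, and suppose that Assumptions 2 and 3 hold with all noise terms bounded. Put $\Lambda=\max(2,R,L,1/\beta)$. For some $C_q$ depending only on $q$, Theorem 3 holds with $\gamma=\exp(-\Lambda^{C_q})$ and $C\le\exp(\Lambda^{2C_q})$.*

## 5. Computational Lower Bounds

In the junta problem, one observes pairs $(\mathbf b,F(\mathbf b_J))$, where $\mathbf b$ is uniform on $\{\pm1\}^m$ and $1\le|J|\le q$. The unknown function $F$ takes values $\pm1$ and depends on all its arguments. The task is to find $J$.

**Theorem 5.** *Suppose that Assumption 1 holds, and fix $q\ge1$ and $L\ge2$. Consider algorithms that recover the DAG with probability at least $3/4$ in every model satisfying Assumptions 2 and 3.*

*(a) If $I(K)<\infty$, $\beta\le1/4$ and $R$ is large enough in terms of $K$ and $q$, then any such algorithm using $Q$ statistical queries of tolerance $\tau$ satisfies*

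$$\frac{16Q}{\tau^2}+1\ \ge\ \frac34\binom{p-1}{q}. \tag{5.1}$$

*This holds already for two-layer models with identically distributed uniform noise.*

*(b) If $I(K)<\infty$, $\beta\le4^{-q}$ and $R$ is large enough in terms of $K$ and $q$, then any such algorithm with running time $O(p^a)$ solves the junta problem in time $O\{(m\log m)^{a+1}\}$ with probability at least $2/3$. This holds even if all mechanisms but one are revealed, together with the layer containing the unknown parents.*

*(c) For the Gaussian kernel and $\beta\le1/4$, (5.1) holds whenever $R\ge1/c_q$ and $\tau\ge\exp(-c_qR^{4/q})$, where $c_q>0$ depends only on $q$.*

The models in part (a) are statistically easy. Every edge has squared gradient norm $\pi^2/2$, and exhaustive search finds the graph from $O(\log p)$ observations. Part (c) shows that a statistical query algorithm that beats exhaustive search must resolve effects exponentially small in a power of $R$, as in Theorem 4. Theorems 3 and 5 together give the dichotomy.

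**Corollary 1.** *Under Assumption 1, the following are equivalent for the models satisfying Assumptions 2 and 3.*

*(i) $I(K)=\infty$.*

*(ii) For all $(q,R,L,\beta)$, the DAG can be recovered from $O(p^2)$ statistical queries of constant tolerance.*

*(iii) There is an exponent $a$ such that, for all $(q,R,L,\beta)$, the DAG can be recovered from $O(p^a)$ statistical queries of tolerance $\Omega(p^{-a})$.*

## 6. Discussion

Gaussian and Matérn kernels both approximate every continuous mechanism on a compact set, yet they define DAG models of different computational complexity. Two properties are needed for tractability. Decay at infinity is not enough, as the Matérn kernels show. Analyticity is not enough either, since the hard mechanism in Theorem 5(a) agrees with an entire function on the support of the data.

The results have three limitations. First, they settle the dependence on $p$, but the worst-case constants are too large to serve as practical sample sizes, and we report no experiments. Second, each mechanism must be a single RKHS function of all its parents. Sums of terms involving different subsets of the parents, including additive mechanisms, are not covered. Third, Theorem 2 uses the sharp edge or the normality of the noise. Whether near-quadratic time is possible for sums of Gaussian-kernel interactions, or for arbitrary noise, remains open.

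## Supplementary Material

### S1. Quasi-analyticity

We use the following theorem of Beurling (Koosis, 1988, Chapter VII.B). Let $\mu$ be a finite complex measure on $\mathbb R$ with

$$\int_1^\infty r^{-2}\log\frac1{|\mu|((r,\infty))}\,dr=\infty.$$

If the Fourier transform of $\mu$ vanishes on a set of positive Lebesgue measure, then $\mu=0$. For the Gaussian kernel, the identity theorem suffices in its place; see Steinwart, Hush and Scovel (2006) for the resulting rigidity of that RKHS.

Let $\bar s(r)=\int_{|\omega|>r}s$. Let $\mathcal Q$ be the space of Fourier transforms of finite complex measures $\mu$ such that $|\mu|(|\omega|>r)\le C_\mu\,\bar s(r/2)^{1/2}$ for all $r>0$. It is a vector space containing the constants.

**Lemma S1.** *Suppose that Assumption 1 holds and $I(K)=\infty$.*

*(a) A function in $\mathcal Q$ that is constant on a set of positive measure is constant.*

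*(b) Let $g\in\mathcal H_d$, let $\xi$ be a bounded random variable and $V$ a random vector, and let $\mathbf e_m$ be a coordinate vector. Then $v\mapsto E\{\xi\,g(V+v\mathbf e_m)^l\}$ belongs to $\mathcal Q$ for $l=1,2$.*

*Proof.* Take $\theta\in(1/b,1)$. For $r\ge1$, monotonicity gives $\bar s(r)\le2s(r)^{1-\theta}\int_1^\infty s^\theta$, and the last integral is finite. Every measure in the definition of $\mathcal Q$ therefore meets Beurling's condition, which proves (a).

For (b) with $l=2$, (2.3) writes the function as

$$\iint e^{iv(\omega_m+\omega_m')}\,E\{\xi e^{i(\omega+\omega')\cdot V}\}\,a(\omega)a(\omega')s_d(\omega)s_d(\omega')\,d\omega\,d\omega'.$$

If $|\omega_m+\omega_m'|>r$, then one of the two terms exceeds $r/2$ in absolute value. By Cauchy–Schwarz, this region has total variation at most $2\|\xi\|_\infty\|g\|_K^2\,\bar s(r/2)^{1/2}$. The case $l=1$ is the same with a single integral. ∎

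### S2. Proof of Theorem 1

For a fixed frequency $w$, the variables $e^{iw\varepsilon_k}-Ee^{iw\varepsilon_k}$, $k\in\mathcal V$, are orthogonal and have norm at most one. Apply Bessel's inequality to $e^{-iw'\cdot Z}$ and integrate over $(w',w)$. This gives (2.5). We prove (2.4) in three steps.

*Step 1: removing the rest of the graph.* A *local model* consists of a function $c+g\in\mathcal F_d$ and random variables $(h_1,\varepsilon_1,\dots,h_d,\varepsilon_d,\varepsilon_0)$ with the following properties:

- $|h_m|\le2R$, and each $\varepsilon_m$ has its law in $\mathcal N$;
- for $m\ge1$, $\varepsilon_m$ is independent of $(h_1,\dots,h_m,\varepsilon_1,\dots,\varepsilon_{m-1})$;
- $\varepsilon_0$ is independent of all the other variables;
- $\mathrm{Var}\,g(\mathbf y)\ge\beta$, where $\mathbf y=(y_1,\dots,y_d)$ and $y_m=h_m+\varepsilon_m$.

Put $y_0=c+g(\mathbf y)+\varepsilon_0$ and $Z_i=(y_0,\mathbf y_{>i},\varepsilon_{>i})$. A node $j$ and its ordered parents form a local model, with $h_m=f_{k_m}(\mathbf x_{\mathrm{pa}_{k_m}})$. It thus suffices to bound $D(Z_i,\varepsilon_i)$ below over all local models, for fixed $i\le d\le q$.

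The family $\mathcal N$ is weakly compact, and independence is preserved under weak limits. A ball of $\mathcal H_d$ is weakly compact and equicontinuous, and hence compact for locally uniform convergence. So any sequence of local models has a subsequence converging to a local model, and $(Z_i,\varepsilon_i)$ converges in law along it. The variance bound passes to the limit because $|g|\le R$. Since $D$ is continuous under convergence in law, its infimum is attained. It remains to show that $\varepsilon_i$ and $Z_i$ cannot be independent.

*Step 2: simulating interventions.* Suppose that they are independent, and let $\psi$ be bounded with $E\psi(\varepsilon_i)=0$. We claim that, for $m=d,d-1,\dots,i$,

$$E\{\psi(\varepsilon_i)\,g(y_1,\dots,y_m,\mathbf t)^2\,\phi\}=0 \tag{S.1}$$

for every $\mathbf t\in\mathbb R^{d-m}$ and every bounded function $\phi$ of $(h_l,\varepsilon_l)_{i<l\le m}$.

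For $m=d$, the variable $\{(y_0-c)^2-E\varepsilon_0^2\}\phi$ is a function of $Z_i$. Its product with $\psi(\varepsilon_i)$ therefore has mean zero, and integrating out $\varepsilon_0$ gives (S.1).

Now assume (S.1) for some $m>i$. Fix $\mathbf t$, an interval $B$, and a bounded function $\phi_0$ of $(h_l,\varepsilon_l)_{i<l<m}$. Define

$$u_B(v)=E\{\psi(\varepsilon_i)\,\phi_0\,1_B(h_m)\,g(\mathbf y_{<m},h_m+v,\mathbf t)^2\}.$$

The noise $\varepsilon_m$ is independent of all the random variables in this expectation. So (S.1) with $\phi=\phi_01_B(h_m)u_B(\varepsilon_m)$ reads $E\,u_B(\varepsilon_m)^2=0$. Since $\varepsilon_m$ has a density, Lemma S1 gives $u_B\equiv0$.

Partition $[-2R,2R]$ into intervals $B$, and choose points $a_B\in B$. Then $\sum_Bu_B(t_m-a_B)=0$ for every real $t_m$. As the mesh tends to zero, uniform continuity of $g^2$ gives

$$E\{\psi(\varepsilon_i)\,\phi_0\,g(\mathbf y_{<m},t_m,\mathbf t)^2\}=0.$$

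This is (S.1) for $m-1$.

*Step 3: switching the mechanism off.* Fix $\mathbf t\in\mathbb R^{d-i}$, and let $u(v)=E\,g(\mathbf y_{<i},h_i+v,\mathbf t)^2$. By (S.1) with $m=i$, the variable $u(\varepsilon_i)$ is uncorrelated with every bounded function of $\varepsilon_i$. It is therefore almost surely constant, and Lemma S1 shows that $u$ is constant on $\mathbb R$.

Since $g$ vanishes at infinity, dominated convergence gives $u(v)\to0$ as $v\to\infty$. Thus $u\equiv0$, and $g(\mathbf y_{\le i},\mathbf t)=0$ almost surely. This holds simultaneously for all rational $\mathbf t$, and then for all $\mathbf t$ by continuity. Hence $g(\mathbf y)=0$ almost surely, contradicting $\mathrm{Var}\,g(\mathbf y)\ge\beta$. ∎

### S3. Proof of Theorem 2

Let $U=P\cup\mathrm{pa}_j$. Each node has conditional density at most $L$ given the nodes before it in a causal order, so $\mathbf x_U$ has a density bounded by $L^{|U|}$. The laws of these vectors form a tight family, and $\varepsilon_j$ is independent of $\mathbf x_U$.

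Suppose that the theorem fails along a sequence of models. Pass to a subsequence on which the sizes and overlap of $P$ and $\mathrm{pa}_j$ are fixed, and take limits as in Section S2. We obtain a vector $\mathbf y$ with a density, an independent $\varepsilon$ with law in $\mathcal N$, and functions $f=c+g$ and $h=c'+g'$ with $g\not\equiv0$. The law of $\varepsilon+u(\mathbf y)$ belongs to $\mathcal N$, where

$$u(\mathbf y)=f(\mathbf y_{\mathrm{pa}_j})-h(\mathbf y_P).$$

*The function $u$ is not constant.* If there is $k\in\mathrm{pa}_j\setminus P$, then sending $y_k$ to infinity changes $u$ by $-g$. Otherwise there is $k\in P\setminus\mathrm{pa}_j$, and sending $y_k$ to infinity turns $u$ into the nonconstant function $f-c'$.

*The variable $W=u(\mathbf y)$ has no atoms.* Suppose that $u$ equals $w$ on a set of positive measure. By Fubini's theorem and Lemma S1, $u=w$ on entire lines in the last coordinate direction, for a set of the other coordinates of positive measure. Fix any value of the last coordinate and repeat the argument in one dimension fewer. This gives $u\equiv w$, a contradiction.

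If $\varepsilon$ is Gaussian, then $\varepsilon+W$ is unbounded, so it too must be Gaussian. The characteristic function of $W$ is then $e^{-\kappa w^2}$ for some $\kappa\ge0$. This is impossible, because $W$ is bounded and not constant.

If $\varepsilon$ is bounded, let $a$ and $w$ be the upper endpoints of the supports of $\varepsilon$ and $W$. The support of $\varepsilon+W$ has upper endpoint $a+w$, and

$$\Pr(\varepsilon+W>a+w-t)\le Lt\,\Pr(W>w-t)=o(t)\quad\text{as }t\downarrow0.$$

A bounded member of $\mathcal N$ puts mass at least $t/L$ within $t$ of its endpoint for small $t$. This is again a contradiction. ∎

### S4. Proof of Theorem 3

*Step 1: uniform accuracy.* Fix $\eta>0$. We show that all the losses (3.1), and all the statistics $\widehat D$ and $\widehat M$, are within $\eta$ of their population values. The bound is uniform over the functions used to form residuals, so it also covers the fitted ones.

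Frequencies outside a cube of side $T$ have Cauchy mass $O(1/T)$ and can be ignored for large $T$. It then suffices to estimate the means of two kinds of functions:

- the losses $\{x_j-h(\mathbf x_P)\}^2$;
- the real and imaginary parts of $e^{iw\cdot V}$ with $|w|_\infty\le T$, where $V$ has at most $2q$ entries, each a coordinate or a residual.

Each of these depends on at most $m=(q+1)^2$ coordinates. As functions on $\mathbb R^m$, they form a class $\Psi$ that is equicontinuous on compact sets and has a quadratic envelope $G$. The coordinates of $\mathbf x$ are uniformly sub-Gaussian.

Given $\theta>0$, choose a cube $B$ with $E(G1_{B^c})\le\theta$ in every model. By the Arzelà–Ascoli theorem, there is a finite set $\Psi_0$ of bounded functions such that each member of $\Psi$ is within $\theta+G1_{B^c}$ of a member of $\Psi_0$. Apply Bernstein's inequality to $\Psi_0$ and to $G1_{B^c}$, with a union bound over at most $p^m$ tuples of coordinates. If $n\ge C\log(2p/\delta)$, then with probability at least $1-\delta$ all the empirical means are accurate to $O(\theta)$. Taking $\theta$ small gives accuracy $\eta$.

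In the statistical query model, the same accuracy for one tuple follows from $|\Psi_0|$ queries of constant tolerance.

*Step 2: fitted residuals.* Solve (3.1) to accuracy $\eta$. For $P=\mathrm{pa}_j$, the population loss of $h$ is $E\varepsilon_j^2+E(h-f_j)^2$. So the fitted residual satisfies $E(\widehat\varepsilon_j-\varepsilon_j)^2\le3\eta$, where the expectation is over a new observation.

The exponentials $e^{iw\cdot v}$ and $e^{iw\cdot v'}$ have squared $\|\cdot\|_*$ distance $2-2e^{-|v-v'|_1}$. Hence

$$\|\varphi_V-\varphi_{V'}\|_*\le(2E|V-V'|_1)^{1/2}.$$

Replacing at most $q$ noise terms by such residuals therefore changes $D$ or $M$ by at most $2(2q\sqrt{3\eta})^{1/2}$. Choose $\eta$ to be a small multiple of $\gamma^4/q^2$, so that this error plus $\eta$ is less than $\gamma/4$.

*Step 3: induction over the layers.* In round zero, each root is accepted with $P=\emptyset$, and Theorem 2 excludes all other nodes.

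Suppose that $\widehat{\mathcal S}=\mathcal S_t$ for some $t\ge1$, with all parent sets so far correct, and let $j\notin\mathcal S_t$. Every set in $\mathcal L_j$ consists of non-descendants of $j$. By Theorem 2, only $\mathrm{pa}_j$ can pass Step 2b. If $j\notin\mathcal A_t$, then $\mathrm{pa}_j\not\subset\mathcal S_t$, so $j$ is not accepted. If $j\in\mathcal A_t$, then (2.4) places

$$\{k_d\},\quad\{k_{d-1},k_d\},\quad\dots,\quad\mathrm{pa}_j$$

in $\mathcal L_j$, and the last set passes Step 2b. This proves (a).

*Step 4: counting.* A successful test of $(P,k)$ implies $D(Z_{j,P},\varepsilon_k)>\gamma/4$. By (2.5), each $P$ has at most $16/\gamma^2$ successful tests during the whole run. Hence $|\mathcal L_j|\le(1+16/\gamma^2)^q$.

Each set is fitted once and tested against at most $p$ nodes. One evaluation of $\widehat D$ takes $O(n^2)$ operations on two kernel matrices. One fit and its statistic $\widehat M$ take time polynomial in $n$. This proves (b), and the bound on statistical queries follows from Step 1. ∎

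### S5. Proof of Theorem 4

In this section, $C$ depends only on $q$ and may change from line to line. Every node satisfies $|x_j|\le3\Lambda$. We use three facts.

**(F1)** If $\|g\|_K\le R$, then $g$ is $R$-Lipschitz and entire, with $|g(z)|\le Re^{|\mathrm{Im}\,z|^2}$. The integral of $g^2$ along any coordinate line is at most $3R^2$.

These statements follow from (2.3) by Cauchy–Schwarz and Plancherel's theorem.

**(F2)** Let $\mu$ and $\nu$ be laws on $\mathbb R^m$ with $\|\varphi_\mu-\varphi_\nu\|_*=\Delta$. If $\psi$ is bounded by one, 1-Lipschitz and supported in $[-T,T]^m$ with $T\ge1$, then $|\int\psi\,d(\mu-\nu)|\le C_mT^{m/2}\Delta^{1/(m+1)}$.

To see this, mollify $\psi$ at scale $\theta\le1$, at a cost of $C_m\theta$. The mollified function has Sobolev norm of order $m$ at most $C_mT^{m/2}\theta^{-m}$. Apply Parseval's identity and Cauchy–Schwarz, and optimize over $\theta$.

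**(F3)** Let $u$ be entire with $|u(z)|\le\Lambda^Ce^{2|\mathrm{Im}\,z|^2}$, and let $\varepsilon$ have a bounded law in $\mathcal N$. If $E|u(\varepsilon)|^2\le\theta$, then $|u(v)|\le\exp(\Lambda^{C'})\,\theta^{\Lambda^{-C'}}$ for real $|v|\le\Lambda^C$, where $C'$ depends only on $C$.

Indeed, $u$ is $\Lambda^C$-Lipschitz on $\mathbb R$. Hence $|u|\le\Lambda^C\theta^{1/3}$ on the support of $\varepsilon$, an interval of length at least $1/\Lambda$. Apply the two-constants theorem in a disc of radius $2\Lambda^C$ slit along this interval. The harmonic measure of the slit at $v$ is at least $\Lambda^{-C'}$.

*The constant $\gamma_1$.* In a local model with bounded noise, let $\Delta=D(Z_i,\varepsilon_i)\le1$. Call a quantity *small* if its absolute value is at most $\exp(\Lambda^C)\Delta^{\Lambda^{-C}}$. We claim that the left side of (S.1) is small whenever $|\mathbf t|_\infty\le3\Lambda$ and $\psi,\phi$ are bounded by one and 1-Lipschitz, with $E\psi(\varepsilon_i)=0$. For $m=d$, this follows from (F2).

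In the induction step, replace the indicators $1_B$ by a partition of unity made of at most $C\Lambda/\theta$ hat functions of mesh $\theta\le1$. The test function used in Section S2 then has supremum and Lipschitz constant at most $\Lambda^C/\theta$. So $\theta\,Eu_B(\varepsilon_m)^2$ is small, and by (F3) so is $\theta\,u_B(t_m-a_B)$. Summing over $B$ bounds the left side of (S.1) at level $m-1$ by $\zeta/\theta^2+C\Lambda^2\theta$, where $\zeta$ is small. The choice $\theta=\min(1,\zeta^{1/3})$ proves the claim.

Let $u$ be as in Step 3 of Section S2, and take $\psi$ proportional to $u-Eu(\varepsilon_i)$. Then $\mathrm{Var}\,u(\varepsilon_i)$ is small. By (F3), $u-Eu(\varepsilon_i)$ is small on $[-\Lambda^{C_1},\Lambda^{C_1}]$ for any fixed $C_1$. By (F1), $\int u\le3\Lambda^2$, so $u\le2\Lambda^{2-C_1}$ somewhere on this interval. Therefore

$$E\,g(\mathbf y_{\le i},\mathbf t)^2=Eu(\varepsilon_i)\le2\Lambda^{2-C_1}+\zeta$$

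with $\zeta$ small. Given $\mathbf y_{\le i}$, the vector $\mathbf y_{>i}$ has density at most $\Lambda^{d-i}$ on $[-3\Lambda,3\Lambda]^{d-i}$. Integrating over $\mathbf t$ gives

$$1/\Lambda\le E\,g(\mathbf y)^2\le(6\Lambda^2)^q\,(2\Lambda^{2-C_1}+\zeta).$$

For $C_1$ large enough, this forces $\Delta\ge\exp(-\Lambda^C)$.

*The constant $\gamma_2$.* Let $u=f_j-h$ on $\mathbb R^U$ and $W=u(\mathbf x_U)$. By (F1), any one coordinate can be moved within $[-\Lambda^C,\Lambda^C]$ so as to bring a kernel part that involves it below $\sqrt\beta/4$ in absolute value. On the support of the data, $f_j$ has range at least $2\sqrt\beta$, so its kernel part reaches $\sqrt\beta$ in absolute value. The two cases of Section S3 then show that $u$ oscillates by at least $\sqrt\beta/2$ on the cube $[-\Lambda^C,\Lambda^C]^U$.

For $N\ge\Lambda^C$, Cauchy's estimate shows that the Taylor polynomial of degree $N$ approximates $u$ on this cube within $e_N=(\Lambda^C/N)^{N/2}$. By the inequality of Brudnyi and Ganzburg (1973), the supremum of a polynomial of degree $N$ on the cube is at most $(4|U|/\kappa)^N$ times its supremum on any subset of relative volume $\kappa$.

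If $\Pr(|W-w|\le2t)>1/(8\Lambda^2)$ for some $w$, then $\{|u-w|\le2t\}$ has relative volume at least $\Lambda^{-C}$. Consequently,

$$\sqrt\beta/4\le\Lambda^{CN}(2t+e_N)+e_N.$$

Taking $N$ to be a large power of $\Lambda$ shows that $t\ge\exp(-\Lambda^C)$. We can therefore fix $t\in[\exp(-\Lambda^C),1/\Lambda]$ such that

$$\sup_w\Pr(|W-w|\le2t)\le\frac1{8\Lambda^2}.$$

Put $e=\varepsilon_j+W$, take $\nu\in\mathcal N$, and let $\Delta=\|\varphi_e-\varphi_\nu\|_*$. By (F2), the mass that either law gives to an interval in $[-7\Lambda,7\Lambda]$ exceeds the mass that the other gives to its $t$-neighborhood by at most $\Delta'=\Lambda^C\sqrt\Delta/t$.

If $\nu$ is Gaussian, then $|e|\le5\Lambda$ gives $\Delta'\ge\nu([6\Lambda,7\Lambda])\ge\exp(-\Lambda^C)$.

Otherwise, let $a$ and $a'$ be the upper endpoints of the law of $\varepsilon_j$ and of $\nu$, and put $w=a'-a$. Then

$$\frac t\Lambda\Pr(W>w+2t)\le\Pr(e>a'+t)\le\Delta'.$$

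Splitting according to whether $W>w+2t$, we obtain

$$\frac t\Lambda-\Delta'\le\Pr(e\ge a'-2t)\le\frac{\Lambda\Delta'}t+\frac{4\Lambda t}{8\Lambda^2}.$$

Thus $\Delta'(1+\Lambda/t)\ge t/(2\Lambda)$. In both cases, $\Delta\ge\exp(-\Lambda^C)$.

*The sample size.* In Step 1 of Section S4, take $B=[-3\Lambda,3\Lambda]^m$. The quantities $T$ and $1/\theta$, and the bounds and Lipschitz constants of $\Psi$ on $B$, are at most $(\Lambda/\gamma)^C$. The usual covering bound for Lipschitz functions gives $\log|\Psi_0|\le(\Lambda/\gamma)^C$. So $n\ge(\Lambda/\gamma)^C\log(2p/\delta)$ suffices, and enlarging $C_q$ completes the proof. ∎

### S6. Proofs of Theorem 5 and Corollary 1

*A compactly supported mollifier.* Suppose that $I(K)<\infty$. We use the classical construction of Ingham (1934). Let

$$\Theta(r)=q\log_+\{1/s(r)\}+2\log(1+r),\qquad r_l=\inf\{r\ge1:\Theta(r)\ge l\}.$$

The function $\Theta$ is finite and nondecreasing, and $\sum_{l\ge1}1/r_l\le\int_1^\infty\Theta(r)r^{-2}dr<\infty$.

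Let $\chi$ be the density of a sum of independent uniform variables on $[-e/r_l,e/r_l]$, $l\ge l_0$. For large $l_0$, it is even and supported in $[-1/4,1/4]$. Each factor of its Fourier transform with $r_l\le|\omega|$ is at most $1/e$ in modulus. Hence $|\widehat\chi(\omega)|\le Ce^{-\Theta(|\omega|)}$.

Let $w$ be a bounded, compactly supported function on $\mathbb R^d$ with $d\le q$, and let $g=\chi^{\otimes d}*w$. By (2.2),

$$\int\frac{|\widehat g|^2}{s_d}\le C\int\prod_{i=1}^de^{-\Theta(|\omega_i|)}\,d\omega<\infty,$$

so $g\in\mathcal H_d$. In all the models below, the noise terms are uniform on $[-1,1]$.

*Part (a).* Take $w(\mathbf x)=\cos(\pi\sum_ix_i)\,1_{[-2,2]^q}(\mathbf x)/\widehat\chi(\pi)^q$, noting that $\widehat\chi(\pi)>0$. Then $g=\cos(\pi\sum_ix_i)$ on $[-1,1]^q$. For each $J\subset\{1,\dots,p-1\}$ of size $q$, the class thus contains the model with roots $x_1,\dots,x_{p-1}$ and

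$$x_p=\cos\vartheta_J+\varepsilon_p,\qquad\vartheta_J=\pi\sum_{k\in J}x_k.$$

Modulo $2\pi$, the angles $\vartheta_J$ are uniform and pairwise independent. We now follow the argument for parities (Blum et al., 1994).

Let $E_0$ refer to the law under which $x_p$ has the same marginal but is independent of the roots. Let $\Delta_J$ be the conditional density of $x_p$ in model $J$ minus its marginal density. Work in $L^2$ of the law of the roots times Lebesgue measure on $[-2,2]$. There the $\Delta_J$ are orthogonal with norm at most one, and a query $\psi$ has norm at most two. Bessel's inequality gives

$$\sum_J(E_J\psi-E_0\psi)^2\le4.$$

So at most $16/\tau^2$ sets $J$ have $|E_J\psi-E_0\psi|>\tau/2$.

Fix the random choices of the algorithm, and answer each query by $E_0\psi$. These answers are valid for all but $16Q/\tau^2$ sets $J$. They lead to a single output, which is correct for at most one set. Averaging over $J$ and the random choices proves (5.1).

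*Part (c).* Replace $\chi$ by the standard Gaussian density and $[-2,2]^q$ by $[-T,T]^q$. Plancherel's theorem gives $\|g\|_K\le C_qT^{q/2}$. On $[-1,1]^q$, the function $g$ differs from $\cos(\pi\sum_ix_i)$ by at most $C_qe^{-(T-1)^2/2}$, and the mean of any query changes by no more than this amount.

Take $T=(R/C_q)^{2/q}$. For a suitable $c_q$, the change is at most $\tau/2$ and $\mathrm{Var}\,g\ge1/4$. The proof of (a) then applies unchanged.

*Part (b).* Let $\rho=\chi*(2\,\mathrm{sign}\cdot1_{[-4,4]})\in\mathcal H_1$. It is odd, bounded by 2, and equal to 2 on $[1/4,3]$. Form $m$ independent chains

$$z_{i,0}=\varepsilon_{i,0},\qquad z_{i,t+1}=\rho(z_{i,t})+\varepsilon_{i,t+1},\qquad0\le t<\ell.$$

All values lie in $[-3,3]$. Once $|z_{i,t}|\ge1/4$, this inequality persists, and each step achieves it with conditional probability at least $3/4$. Hence $\Pr(|z_{i,\ell}|<1/4)\le4^{-\ell}$.

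Add a final node with parents $(z_{i,\ell})_{i\in J}$ and mechanism

$$\chi^{\otimes|J|}*\{F(\mathrm{sign}(\cdot))\,1_{[-4,4]^{|J|}}\}.$$

This mechanism equals $F$ of the signs when all the parents have absolute value in $[1/4,3]$. It takes each of the values $\pm1$ with probability at least $(3/8)^q$, and the chain mechanisms have variance at least 3. Only finitely many mechanisms occur for a given $q$. The model therefore satisfies Assumptions 2 and 3 for large $R$, with $p=m(\ell+1)+1$.

Given a junta observation, simulate the chains, and negate chain $i$ if its final sign differs from $b_i$. By symmetry, the chains have the correct joint law. Set the final node to $F(\mathbf b_J)$ plus fresh noise. The result is within $q4^{-\ell}$ of the model in total variation.

An algorithm with running time $O(p^a)$ reads $O(p^a)$ observations, each of which takes $O(p)$ time to simulate. If $\ell$ is a large multiple of $\log m$, the total simulation error tends to zero. The parents of the final node then reveal $J$ with probability at least $2/3$. ∎

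*Proof of Corollary 1.* Theorem 3 shows that (i) implies (ii), and (ii) clearly implies (iii). If $I(K)<\infty$, then (5.1) with $q>3a$ contradicts (iii). ∎
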